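# Near-Minimax Tracking of Drifting Subspaces from Actively Chosen Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-$k$ streaming PCA when the learner reads only $r$ entries, of its choice, from each vector. The stream is an arbitrary sequence in the unit ball of $\mathbb R^d$, fixed in advance. The competitor is any sequence of subspaces whose root-mean-square speed is at most a known $\delta\le1$. For all $k\le d/2$, all $2\le r\le d$ and every known horizon, we determine the minimax regret up to a factor $O(\log(ed/k))$, with a polynomial-time algorithm for the upper bound. The per-round regret contains a term $(kd\delta/r)^{2/3}$, which matters only when drift and partial observation occur together.

## 1. Introduction

Principal component analysis (PCA) summarizes a stream of vectors by a low-dimensional subspace. Two difficulties often come together in applications: measurements are costly, so few entries of each vector can be read, and the subspace moves. How fast a subspace can be followed, and how accurately, with $r$ entries per vector?

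Algorithms such as GROUSE (Balzano et al., 2010) were designed for tracking from incomplete vectors; see Balzano et al. (2018) for a survey. Guarantees in that literature rely on structure in the data, such as incoherent low-rank signals (Narayanamurthy et al., 2019) or, with full observations, a spiked covariance (Bienstock et al., 2022).

Marinov, Mianjy & Arora (2018) drop such assumptions and treat the two difficulties separately. With $r$ uniformly sampled entries and a fixed competitor, their regret bound is $C_{r,d}\sqrt{kT}$, where $C_{r,d}\ge(d/r)^2$. With full observations, their bound against a competitor of total shift $S$ is $O(\sqrt{(k+\sqrt kS)T})$. They leave lower bounds in terms of the number of observed entries open.

The closest work on choosing the entries is that of Gonen et al. (2016), for i.i.d. data. They show that passive sampling has sample complexity $\Theta((d/r)^2k/\epsilon^2)$. Their active method reaches error $O(k\sqrt{d\log d/(rT)})$ for large $T$. Bandit PCA (Kotłowski & Neu, 2019; Blanchard et al., 2026) is a different feedback model, in which the learner sees only its own gain.

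In this paper we treat both difficulties at once, with actively chosen entries and no distributional assumptions. Up to a factor $O(\log(ed/k))$, the minimax average regret against subspaces moving at root-mean-square speed $\delta$ is

$$
\mathcal E=\min\left\{1,\ \sqrt{k\Big(1+\frac{kd}{r^2}\Big)\Big(\delta+\frac1T\Big)}+\Big(\frac{kd\,\delta}{r}\Big)^{2/3}+\frac{kd}{rT}\right\}.\tag{1}
$$

With full observations, tracking at speed $\delta$ is as hard as learning a fixed subspace in $1/\delta$ rounds. Under partial observation this equivalence fails. Take $k=1$ and $r=\sqrt d$. A fixed competitor and $d$ rounds give $\mathcal E\asymp d^{-1/2}$, as if every entry were seen. At speed $\delta=1/d$, however, $\mathcal E\asymp d^{-1/3}$ for every $T\ge d$.

Our first contribution is an algorithm that attains (1) up to the logarithm. It forgets the past nonlinearly, and its analysis shows that an arbitrary stream cannot reward the learner for long without opening an eigengap that suppresses sampling noise. Our second contribution is a lower bound of order (1) for every learner.

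Section 2 defines the problem. Section 3 constructs the gradient estimates, and Section 4 gives the algorithm and its regret. Section 5 contains the lower bound, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. Let $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, $\operatorname{sym}A=(A+A^\top)/2$ and $|v|_P^2=v^\top Pv$. Scalar functions act on symmetric matrices through their eigenvalues. The set of rank-$k$ orthogonal projections is $\mathcal P_k$. The symbols $C,\lesssim,\gtrsim,\asymp$ involve only universal constants.

Throughout, $1\le k\le d/2$, $2\le r\le d$, $T\ge1$, $0\le\delta\le1$, and

$$
\gamma=\frac kd,\qquad \ell=\log\frac{ed}{k},\qquad \kappa^2=1+\frac{kd}{r^2},\qquad m=\lfloor r/2\rfloor,\qquad V=\frac{4d}{m}.
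$$

Thus $V\ge8$, $V\asymp d/r$ and $\gamma V^2\lesssim\kappa^2$.

**Online Setting.** Vectors $x_1,\dots,x_T$ with $\|x_t\|\le1$ are fixed in advance. In round $t$ the learner predicts $\widehat P_t\in\mathcal P_k$ and then reads at most $r$ entries of $x_t$. It gets no other feedback. A sequence $P_1^*,\dots,P_T^*\in\mathcal P_k$ is a *$\delta$-path* if

$$
\sum_{t<T}\|P^*_{t+1}-P^*_t\|_F^2\le k\delta^2T.
$$

In particular, any sequence whose consecutive principal angles are at most $\delta/\sqrt2$ is a $\delta$-path. The regret is

$$
R(T)=\sum_{t=1}^Tx_t^\top P_t^*x_t-\sum_{t=1}^Tx_t^\top\widehat P_tx_t .
$$

The minimax regret is the smallest worst-case value of $\mathbb E R(T)$, over streams and $\delta$-paths, that a learner knowing $T$ and $\delta$ can guarantee.

**Rounding.** Every $\bar P$ with $0\preceq\bar P\preceq I$ and $\operatorname{Tr}\bar P=k$ is the mean of a random element of $\mathcal P_k$, which can be sampled in $O(d^3)$ time (Warmuth & Kuzmin, 2008). If $0\preceq P\preceq I$ has trace at most $k$, we first pad it to $\bar P=P+c(I-P)$, with $c\in[0,1]$ chosen to make the trace $k$. The resulting projection, $\texttt{rounding}(P)$, has expected gain at least $x^\top Px$ on every $x$.

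## 3. Learning from Actively Chosen Entries

**Iterates.** Fix a scale $\tau\ge2^{17}V$. The map

$$
p\mapsto\tau\big(\log(p/\gamma)+1-\sqrt{\gamma/p}\big)
$$

increases from $(0,1]$ onto $(-\infty,\Lambda]$, where $0<\Lambda\le\tau\ell$. Let $\phi$ be its inverse, extended by $\phi=1$ above $\Lambda$. Note that $\phi(0)=\gamma$. This combines the capped entropy of Warmuth & Kuzmin (2008) with the square-root regularizer used for matrices by Allen-Zhu et al. (2015). With $p=\phi(u)$, define

$$
f(u)=\int_{-\infty}^u\phi=\tau(p+\sqrt{\gamma p})+(u-\Lambda)_+,\qquad w(u)=\frac{f(u)}{\phi(u)}=\tau\big(1+\sqrt{\gamma/p}\big)+(u-\Lambda)_+ .
$$

The state is a symmetric matrix $Z$ with $\operatorname{Tr}\phi(Z)\le k$. Put $P=\phi(Z)$ and $W=w(Z)$. Indices $a,b$ refer to an eigenbasis of $Z$, in which $Z,P,W$ have eigenvalues $u_a,p_a,w_a$. The index $i$ refers to the standard basis.

**Sampling.** Draw $m$ independent indices from

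$$
\pi_i=\frac13\left(\frac1d+\frac{\bar P_{ii}}k+\frac{(W^{-1})_{ii}}{\operatorname{Tr}W^{-1}}\right).
$$

Set $\hat x_i=x_i/(1-(1-\pi_i)^m)$ if $i$ was drawn, and $\hat x_i=0$ otherwise. Sampling by the diagonal of the iterate is due to Gonen et al. (2016). The third component covers directions that may soon enter the subspace.

**Lemma 3.1.** We have $\mathbb E\hat x=x$, $\|\hat x\|\le V$ and $\operatorname{Cov}(\hat x)\preceq D:=\operatorname{diag}(x_i^2/(m\pi_i))$. Moreover,

$$
\mathbb E\|\hat x\|^2\le1+\operatorname{Tr}D\le V,\qquad\langle P,D\rangle\le\gamma V,\qquad\langle W^{-1},D\rangle\le\frac Vd\operatorname{Tr}W^{-1}.
$$

**Gradient estimate.** Let $\hat x'$ be an independent copy of $\hat x$, so that at most $r$ entries are read in total. Products of independent estimates are standard in attribute-efficient learning (Cesa-Bianchi et al., 2011). However, $\hat x\hat x'^\top$ can have norm of order $V^2$, which may far exceed $\tau$. We clip it in a way that creates only a small optimistic bias, in the spirit of Auer et al. (2002).

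Let $\lambda=\tau/200$, $A=\lambda/V\ge2$ and $\rho=\gamma V^2/\lambda$. Let $\Pi$ project onto the eigenvectors with $p_a\ge\rho$. Define

$$
\hat y=\arg\min_{\|y\|\le A}|y-\Pi\hat x|_P,\qquad\hat z=\hat x-\hat y,\qquad\hat c=\hat z\,\mathbf 1\{\|\hat z\|^2\le\lambda\},\qquad\hat b=\hat z-\hat c,
$$

and define the primed vectors from $\hat x'$ in the same way. With $0/0=0$, set

$$
\hat g=\operatorname{sym}\big(\hat x\hat x'^\top-\hat z\hat z'^\top+2\hat c\hat c'^\top\big)+2V\frac{\hat b\hat b^\top}{\|\hat b\|^2}.\tag{2}
$$

Its variance is described by two quantities:

$$
Q(g)=\sum_{a,b}\frac{p_a\,g_{ab}^2}{w_a+w_b},\qquad G=\sum_ap_ax_a^2\min\Big\{\frac1{w_a},\frac{\operatorname{Tr}W^{-1}}d\Big\}.
$$

**Lemma 3.2.** The estimate (2) satisfies:

1. $\|\hat g\|_2\le\tau/40$;
2. $\mathbb E\hat g\succeq xx^\top$, $\ \langle P,\mathbb E\hat g-xx^\top\rangle\lesssim\kappa^2/\tau$ and $\operatorname{Tr}\mathbb E\hat g\le5V$;
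3. $\mathbb E\|\hat g\|_F^2\le16V^2$ and $\mathbb EQ(\hat g)\le C\kappa^2/\tau+8VG$.

## 4. Tracking a Drifting Subspace

Fix a memory length $L\in\{1,\dots,T\}$ and let $q=k/L^2$. Define the forgetting map

$$
h(u)=\begin{cases}u/(1+q|u|),&u<0,\\ u,&0\le u\le\Lambda,\\ \Lambda+\dfrac{u-\Lambda}{1+q(u-\Lambda)},&u>\Lambda.\end{cases}
$$

On each side of $[0,\Lambda]$, this is the rule by which a Kalman filter loses precision between observations. Eigenvalues inside the interval are left untouched.

Starting from $Z_1=0$, the algorithm predicts $\widehat P_t=\texttt{rounding}(\phi(Z_t))$, forms $\hat g_t$ by (2), and updates

$$
Z_{t+1}=h(Z_t+\hat g_t)-s_tI,\tag{3}
$$

where $s_t\ge0$ is the smallest shift for which $\operatorname{Tr}\phi(Z_{t+1})\le k$. We write $P_t$, $G_t$ and $Q_t=Q(\hat g_t)$ for the quantities of round $t$.

The first lemma prices the competitor's movement. Let $\Phi(Z,P^*)=\operatorname{Tr}f(Z)-\langle P^*,Z\rangle$.

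**Lemma 4.1.** Let $Z$ be symmetric, let $P^*,P^{**}\in\mathcal P_k$, and put $\Delta=\|P^{**}-P^*\|_F$. Then $\Phi(Z,P^*)\ge-k\Lambda$, and

$$
\Phi(h(Z),P^{**})\le\Phi(Z,P^*)+\frac{2\Delta^2}q+\sqrt{2k}\,\Lambda\Delta+4kq\tau^2 .
$$

The pointwise bound $G_t\le1/\tau$ would cost $V/\tau$ per round, which is too much when $V\gg\kappa^2$. The second lemma shows that $G_t$ is smaller on average, on every stream. Gain either raises the leading eigenvalues or forces shifts that lower all the others. In both cases a gap opens.

**Lemma 4.2.** For every stream,

$$
\mathbb E\sum_tG_t\le C\ell T\Big(\frac kL+\frac{\gamma V}\tau\Big)+\frac{6400}\tau\,\mathbb E\sum_tQ_t .
$$

**Theorem 4.3 (Tracking regret from partial observations).** Let $\vartheta=\delta+1/T$, and run (3) with

$$
\tau=2^{17}V+\frac{\kappa}{\sqrt{k\vartheta}},\qquad L=\min\Big\{T,\ \Big\lceil\max\big\{\sqrt{k\tau/\vartheta},\ (kV/\delta^2)^{1/3}\big\}\Big\rceil\Big\},
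$$

where $L=T$ if $\delta=0$. For every fixed stream in the unit ball and every $\delta$-path,

$$
\mathbb ER(T)\lesssim\log(ed/k)\cdot T\mathcal E .
$$

At $r=d$, the rate $\mathcal E$ agrees with the shifting bound of Marinov et al. (2018) for $S=\sqrt k\,\delta T$. At $\delta=0$, the regret is at most $O(\ell)$ times $\sqrt{kT}+k\sqrt{dT}/r+kd/r$. For large $T$ and up to logarithms, this improves the rate of Gonen et al. (2016) by a factor $\min\{\sqrt r,\sqrt{kd/r}\}$, without their i.i.d. assumption.

In the steady state $T\ge1/\delta$,

$$
\mathcal E\asymp\min\Big\{1,\ \sqrt{k\delta}+\frac kr\sqrt{d\delta}+\Big(\frac{kd\delta}r\Big)^{2/3}\Big\}.
$$

The full-information term $\sqrt{k\delta}$ dominates the other two exactly when $r\ge\max\{\sqrt{kd},\,d(k\delta)^{1/4}\}$.

**Per iteration complexity.** A round takes $O(d^3)$ arithmetic operations, including one eigendecomposition, together with monotone scalar root finding for $\phi$, $s_t$, $\hat y$ and $\hat y'$. The memory is $O(d^2)$.

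## 5. Lower Bounds

Our algorithm selects the entries of a round all at once. The lower bounds also cover learners that choose each entry after seeing the previous ones.

**Stochastic Setting.** We use two families of i.i.d. instances. In the first, a weak signal can lie anywhere. In the second, a strong signal lies near a known subspace, so the competitor can move cheaply from one instance to the next.

**Lemma 5.1.** Let $L\ge1$ be an integer, and let either

- (i) $\epsilon=\min\{1,\kappa\sqrt{k/L}\}$ and $\eta=1$, or
- (ii) $\epsilon=\min\{1,kd/(rL)\}$ and $\eta=\sqrt\epsilon$.

There is a random pair $(\mathcal D,P^*)$, with $\mathcal D$ a distribution on the unit ball and $P^*\in\mathcal P_k$, that has the following properties. Any two realizations of $P^*$ are within Frobenius distance $4\eta\sqrt k$. On i.i.d. data from $\mathcal D$, every learner has $\mathbb E\,x_t^\top(P^*-\widehat P_t)x_t\gtrsim\epsilon$ for all $t\le L$.

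**Online Setting.** Concatenating independent instances, as in Besbes et al. (2015), gives the converse to Theorem 4.3.

**Theorem 5.2 (Minimax lower bound).** For every learner there are a fixed stream in the unit ball and a $\delta$-path with $\mathbb ER(T)\gtrsim T\mathcal E$.

## 6. Discussion

Theorems 4.3 and 5.2 determine how rank, dimension, budget, horizon and drift interact. The gap between them does not depend on $T$, $r$ or $\delta$.

The upper bound tolerates corruption. Suppose the entries are read from another fixed sequence $\tilde x_t$ in the unit ball. Since $\|P_t^*-\widehat P_t\|_2\le1$, the regret on the true stream grows by at most $2\sum_t\|x_t-\tilde x_t\|$.

Three questions remain. The first is whether the factor $\ell$ can be reduced. The second is the minimax regret under a bound on total shift alone, which allows very uneven motion and is not covered by our upper bound. The third is whether (1) can be attained with memory linear in $d$, as has recently been done for a fixed rank-one competitor with full observations (arXiv:2612.21107).

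## References

Allen-Zhu, Z., Liao, Z., and Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Balzano, L., Nowak, R., and Recht, B. Online identification and tracking of subspaces from highly incomplete information. *Allerton*, 2010.

Balzano, L., Chi, Y., and Lu, Y. M. Streaming PCA and subspace tracking: The missing data case. *Proc. IEEE*, 2018.

Besbes, O., Gur, Y., and Zeevi, A. Non-stationary stochastic optimization. *Operations Research*, 2015.

Bienstock, D., Jeong, M., Shukla, A., and Yun, S.-Y. Robust streaming PCA. *NeurIPS*, 2022.

Blanchard, M., Ostrovskii, D., and Saha, A. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.

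Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Efficient learning with partially observed attributes. *JMLR*, 2011.

Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Gonen, A., Rosenbaum, D., Eldar, Y., and Shalev-Shwartz, S. Subspace learning with partial information. *JMLR*, 2016.

Kotłowski, W. and Neu, G. Bandit principal component analysis. *COLT*, 2019.

Marinov, T. V., Mianjy, P., and Arora, R. Streaming principal component analysis in noisy settings. *ICML*, 2018.

Narayanamurthy, P., Daneshpajooh, V., and Vaswani, N. Provable subspace tracking from missing data and matrix completion. *IEEE Trans. Signal Process.*, 2019.

*Nearly optimal online PCA with linear memory*. arXiv:2612.21107, 2026.

Warmuth, M. K. and Kuzmin, D. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

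## A. Proofs for Section 3

### Proof of Lemma 3.1

Let $\alpha_i=1-(1-\pi_i)^m$ be the probability that $i$ is drawn. Unbiasedness is immediate. Since $(1-\pi_i)^m\le1/(1+m\pi_i)$, we have $1/\alpha_i\le1+3d/m\le V$, so $\|\hat x\|\le V$.

The Efron–Stein inequality states that a function $X$ of independent draws has $\operatorname{Var}X\le\sum_j\mathbb E(X-X_j)^2$ whenever $X_j$ does not depend on draw $j$ (Boucheron et al., 2013, Theorem 3.1). Take $X=v^\top\hat x$, and obtain $X_j$ by deleting draw $j$. The two differ only if that draw is not repeated, so

$$
\operatorname{Var}(v^\top\hat x)\le\sum_i\frac{v_i^2x_i^2}{\alpha_i^2}\,m\pi_i(1-\pi_i)^{m-1}\le v^\top Dv .
$$

The last step uses $\alpha_i=\pi_i\sum_{j=0}^{m-1}(1-\pi_i)^j\ge m\pi_i(1-\pi_i)^{(m-1)/2}$, which is the AM–GM inequality. The three bounds on $D$ follow by keeping one component of $\pi_i$ at a time. ∎

### Proof of Lemma 3.2

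The optimality conditions give $\hat y=P(P+\zeta I)^{-1}\Pi\hat x$ for some $\zeta\ge0$. Hence $\hat y$ lies in the range of $\Pi$, and each $\hat z_a$ equals $\hat x_a$ times a number in $[0,1]$. In particular $\|\hat z\|\le\|\hat x\|$.

*Part 1.* We have $\hat x\hat x'^\top-\hat z\hat z'^\top=\hat y\hat x'^\top+\hat z\hat y'^\top$. So $\|\hat g\|_2\le2AV+2\lambda+2V\le5\lambda=\tau/40$.

*Part 2.* Let $z,c,b$ be the means of $\hat z,\hat c,\hat b$, and put $M=V\,\mathbb E[\hat b\hat b^\top/\|\hat b\|^2]$. Since $\mathbb E\|\hat b\|^2\le V$, Cauchy–Schwarz gives $bb^\top\preceq M$. Using $z=b+c$ for both inequalities,

$$
0\preceq\mathbb E\hat g-xx^\top=2cc^\top+2M-zz^\top\preceq3zz^\top+6M.\tag{4}
$$

Let $\xi=\hat x-x$ and $e=\Pi\hat x-\hat y$. The vector $\Pi x$ is feasible in the definition of $\hat y$, so $|e|_P\le|\Pi\xi|_P$. Also $e=0$ unless $\|\Pi\xi\|>A-1\ge A/2$. On the range of $\Pi$ we have $\|v\|\le|v|_P/\sqrt\rho$. Therefore

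$$
\mathbb E|e|_P\le\frac{2\,\mathbb E|\Pi\xi|_P^2}{A\sqrt\rho}\le\frac{2\gamma V}{A\sqrt\rho}=2\sqrt\rho .
$$

The decomposition $\hat z=(I-\Pi)\hat x+e$ is orthogonal in both norms, and $|(I-\Pi)x|_P^2\le\rho$. It follows that

$$
|z|_P^2\le5\rho,\qquad\|z\|^2\le5,\qquad\mathbb E|\hat z|_P^2\le\rho+\mathbb E|\xi|_P^2\le2\gamma V .
$$

Since $\hat b\ne0$ requires $\|\hat z\|^2>\lambda$, we get $\langle P,M\rangle\le2\gamma V^2/\lambda=2\rho$ and $\operatorname{Tr}M\le V^2/\lambda\le V/2$. By (4),

$$
\langle P,\mathbb E\hat g-xx^\top\rangle\le27\rho\lesssim\kappa^2/\tau,\qquad\operatorname{Tr}\mathbb E\hat g\le16+3V\le5V.
$$

*Part 3.* Write (2) as $\operatorname{sym}J+K$. By the description of $\hat z_a$ above, $|J_{ab}|\le2|\hat x_a\hat x_b'|$. Independence gives

$$
\mathbb E(\operatorname{sym}J)_{ab}^2\le4(x_a^2+D_{aa})(x_b^2+D_{bb}).
$$

Together with $\|K\|_F\le2V$, this yields $\mathbb E\|\hat g\|_F^2\le16V^2$. Next, $Q(K)\le\langle P,K^2\rangle/(2\tau)=V\langle P,K\rangle/\tau$, whose mean is at most $\rho$. Hence

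$$
\mathbb EQ(\hat g)\le2\rho+8\sum_{a,b}\frac{p_a(x_a^2+D_{aa})(x_b^2+D_{bb})}{w_a+w_b}.
$$

In the sum, the terms containing $x_a^2x_b^2$ contribute at most $1/\tau$, and those containing $D_{aa}$ contribute at most $\gamma V^2/\tau$. The remaining terms contribute at most $VG$, because Lemma 3.1 gives

$$
\sum_b\frac{D_{bb}}{w_a+w_b}\le V\min\Big\{\frac1{w_a},\frac{\operatorname{Tr}W^{-1}}d\Big\}.\qquad∎
$$

## B. Proofs for Section 4

We use three facts, with $p=\phi(u)$.

- **(F1)** $w\ge\max\{\tau,f\}$, $\ 0\le\phi'\le2\phi/w$, and $w$ is 1-Lipschitz.
- **(F2)** If $u<0$, then $|u|\le2\tau\sqrt{\gamma/p}\le2w$. If $0\le u\le\Lambda$, then $u\le\tau p/\gamma$.
- **(F3)** If $u\le\Lambda$, then $f\le\tau(2p+\gamma)$.

For (F1), note that $\phi/\phi'=\tau(1+\frac12\sqrt{\gamma/p})$ below $\Lambda$, and that $w'=1-w\phi'/\phi$. Fact (F2) follows from $\log s\le\sqrt s$ and $1+\log s\le s$. Fact (F3) is AM–GM.

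We also use Klein's averaging argument. A scalar inequality between the eigenvalues of two symmetric matrices yields a trace inequality when summed with the weights $\langle v_a,v'_b\rangle^2$, where $v_a,v'_b$ are their eigenvectors.

**Lemma B.1.** Let $F'=\chi$, where $\chi$ is locally Lipschitz, $0<\chi\le\phi$, and $0\le\chi'\le3\chi/w$ almost everywhere. For symmetric $g$ with $\|g\|_2\le\tau/40$,

$$
\operatorname{Tr}F(Z+g)\le\operatorname{Tr}F(Z)+\langle\chi(Z),g\rangle+80Q(g).
$$

*Proof.* Fix $u,u'$ and put $j=|\chi(u')-\chi(u)|$. For $|s-u|\le w(u)/10$ we have $w(s)\ge0.9w(u)$ and $\chi(s)\le e^{1/3}\chi(u)$, so $\chi'(s)\le5\chi(u)/w(u)$. Thus $|\chi(s)-\chi(u)|\le j/2$ within distance $\frac{w(u)}{10}\min\{1,j/\chi(u)\}$ of $u$. Integrating $|\chi(u')-\chi(s)|$ between $u$ and $u'$ gives

$$
F(u)-F(u')-\chi(u')(u-u')\ge\frac{w(u)}{20}\min\Big\{j,\frac{j^2}{\chi(u)}\Big\}\ge\frac{w(u)}{20}\Big(\sqrt{\chi(u')}-\sqrt{\chi(u)}\Big)^2 .
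$$

Let $X=\chi(Z)$, $X'=\chi(Z+g)$ and $S=\sqrt{X'}-\sqrt X$. Averaging gives

$$
\operatorname{Tr}F(Z+g)-\operatorname{Tr}F(Z)-\langle X,g\rangle\le\langle X'-X,g\rangle-\tfrac1{20}\operatorname{Tr}(WS^2).
$$

Now $X'-X=S\sqrt X+\sqrt XS+S^2$, and $\langle S^2,g\rangle\le\frac1{40}\operatorname{Tr}(WS^2)$. The right side is therefore at most

$$
\sum_{a,b}\Big[|S_{ab}g_{ab}|(\sqrt{p_a}+\sqrt{p_b})-\frac{w_a+w_b}{80}S_{ab}^2\Big]\le20\sum_{a,b}\frac{(\sqrt{p_a}+\sqrt{p_b})^2g_{ab}^2}{w_a+w_b}\le80Q(g).\qquad∎
$$

### Proof of Lemma 4.1

Write $Z=-Z^-+Z^0+Z^+$, where $Z^-=(-Z)_+$, $Z^+=(Z-\Lambda I)_+$ and $0\preceq Z^0\preceq\Lambda I$. Then

$$
\Phi(Z,P^*)=\operatorname{Tr}f(\min\{Z,\Lambda\})+\langle P^*,Z^-\rangle+\langle I-P^*,Z^+\rangle-\langle P^*,Z^0\rangle,\tag{5}
$$

which is at least $-k\Lambda$. The map $h$ preserves $Z^0$ and replaces $Z^\pm$ by $Z^\pm(I+qZ^\pm)^{-1}$. We bound the change of each term in (5).

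Only negative eigenvalues affect the first term. By (F2), $\phi(s)\le4\gamma\tau^2/s^2$ for $s<0$. So each negative eigenvalue contributes

$$
\int_u^{h(u)}\phi\le4\gamma\tau^2\Big(\frac1{|h(u)|}-\frac1{|u|}\Big)=4\gamma\tau^2q,
$$

for a total of at most $4kq\tau^2$.

For $M\succeq0$, minimizing the right side over $v$ shows that

$$
v'^\top M(I+qM)^{-1}v'\le v^\top Mv+\|v'-v\|^2/q .
$$

Apply this to corresponding columns of $P^{**}$ and $P^*$, and then of $I-P^{**}$ and $I-P^*$. All four matrices are projections, so the second and third terms each increase by at most $\Delta^2/q$.

The last term changes by at most $\Lambda\|P^{**}-P^*\|_*\le\sqrt{2k}\,\Lambda\Delta$. ∎

### Proof of Lemma 4.2

Put $\Gamma=L/k$ and $\mu=4\tau+14VL/d$. Then

$$
qL=kq\Gamma=1/\Gamma,\qquad\log(1+\Gamma/\mu)\le\log(1+1/\gamma)\le\ell .
$$

**Step 1: windows.** For the analysis only, we divide time into windows. At the start of a window set $\theta=\nu=0$. After round $t$, update

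$$
\theta\leftarrow\frac\theta{1+q\theta}+s_t,\qquad\nu\leftarrow\nu+s_t .
$$

Let $\psi$ vanish on $(-\infty,0]$ and have derivative $\psi'(y)=\big(\min\{y/\tau,\,1,\,(\Gamma+2\tau-y)/\tau\}\big)_+$. Then $0\le\psi'\le1$, $\psi'$ is $1/\tau$-Lipschitz, and

$$
\min\{y_+,\Gamma\}-\tau\le\psi(y)\le\min\{y_+,\Gamma+\tau\}.
$$

Let $N=\operatorname{Tr}\psi(Z+\theta I)$. A new window starts in rounds $1,L+1,2L+1,\dots$, and also in any round that would otherwise begin with $N>d\mu$.

At most $k$ eigenvalues of $Z_t$ exceed $\Lambda$. By (F2), a window therefore starts with $N\le d\tau+k(\Gamma+\tau)\le2d\tau+L$. In particular, every round begins with $N\le d\mu$.

By averaging the scalar Taylor bound, adding $\hat g$ increases $N$ by at most $\langle\psi'(Z+\theta I),\hat g\rangle+\|\hat g\|_F^2/(2\tau)$. By Lemma 3.2, the conditional mean of this is at most $6V$. Forgetting replaces $u+\theta$ by $h(u)-h(-\theta)$. This is at most $(u+\theta)_+$, because $h$ is increasing and 1-Lipschitz, so forgetting does not increase $N$. The shift leaves $N$ unchanged.

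Thus $N+6V(L-j)$, where $j$ counts the completed rounds of the window, is a nonnegative supermartingale. It starts at no more than $d\mu/2$. By the maximal inequality, a window is cut short with conditional probability at most $1/2$. The expected number of windows is therefore at most $2\lceil T/L\rceil\le4T/L$.

**Step 2: shifts open a gap.** For $c\ge0$, the map $\nu\mapsto\nu/(1+c\nu)$ is increasing and 1-Lipschitz on $[0,\infty)$. Induction gives $\theta\ge\nu/(1+jq\nu)$ after $j\le L$ rounds. Hence

$$
\bar\theta:=\min\{\theta,\Gamma\}\ge\tfrac12\min\{\nu,\Gamma\}.
$$

For every eigenvalue $u$ of $Z$, (F2) gives

$$
\bar\theta\le\min\{(u+\theta)_+,\Gamma\}+(-u)_+\le\psi(u+\theta)+3w(u).
$$

Add $\mu$, divide by $w(u)\ge\tau$, and sum over the eigenvalues. Since $N\le d\mu$, this yields $(\mu+\bar\theta)\operatorname{Tr}W^{-1}\le5d\mu/\tau$. With $f\le w$, we obtain

$$
G\le\frac{20\mu}\tau\sum_a\frac{p_ax_a^2}{f(u_a)+\mu+\min\{\nu,\Gamma\}}.\tag{6}
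$$

Call a round *early* if it begins with $\nu\le\Gamma$. The early rounds form an initial segment of their window. Put

$$
n=\mu+\nu,\qquad\omega=\frac1{(1+f/\Gamma)(1+f/\Gamma+f/n)} .
$$

Let $H=(\phi\omega)(Z)/n$ in early rounds, and $H=0$ otherwise. Considering $f\le\Gamma$ and $f>\Gamma$ separately shows that $1/(f+n)\le4\omega/n+1/\Gamma$. So in every round, (6) implies

$$
G\le\frac{20\mu}\tau\Big(4x^\top Hx+\frac1\Gamma\Big).\tag{7}
$$

**Step 3: a logarithmic potential.** Let $\tilde f=\Gamma f/(\Gamma+f)$, and define

$$
\Psi=\operatorname{Tr}\log\big(I+\tilde f(Z)/n\big)+10k\log(n/\mu)\ge0 .
$$

The derivative of $n\log(1+\tilde f(u)/n)$ in $u$ is $\phi\omega$. We follow $\Psi$ through the three parts of an early round.

*Adding $\hat g$.* Write $n\log(1+\tilde f/n)=f-F$, so that $F'=\chi:=\phi(1-\omega)$. As a function of $f$, the quantity $1-\omega$ is increasing, concave and zero at zero. Therefore $0\le\chi'/\chi\le\phi'/\phi+\phi/f\le3/w$, and Lemma B.1 applies to $F$. Since $\operatorname{Tr}f$ is convex, $\Psi$ increases by at least $\langle H,\hat g\rangle-80Q(\hat g)/\mu$.

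By Weyl's inequality and (F1), $\operatorname{Tr}\phi(Z+\hat g)\le e^{1/20}k\le2k$. At this point the eigenvalues up to $\Lambda$ contribute at most $5k$ to $\Psi$, by (F3). There are at most $2k$ others, each contributing at most $\ell$. The last term of $\Psi$ is at most $10k\ell$. Hence $\Psi\le17k\ell$ just after $\hat g$ is added.

*Forgetting.* Only the eigenvalues above $\Lambda$ decrease, and there are at most $2k$ of them. For each, the new value of $f$ is at least $f/(1+qf)$. So $1/\tilde f=1/f+1/\Gamma$ grows by at most $q$, and $\tilde f$ shrinks by a factor of at most $1+q\Gamma$. Thus $\Psi$ falls by at most $2kq\Gamma=2/\Gamma$. Negative eigenvalues stay negative, where $\phi\le\gamma$, so afterwards $\operatorname{Tr}\phi\le3k$.

*Shifting.* Lower all eigenvalues and raise $n$ at unit speed. By (F3), the first term of $\Psi$ falls at a rate of at most

$$
\frac1n\sum_a\big(p_a+\min\{1,f(u_a)/n\}\big)\le\frac1n\sum_a(3p_a+\gamma)\le\frac{10k}n .
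$$

The second term rises at rate $10k/n$, so $\Psi$ does not decrease.

Now telescope from the start of a window to just after its last early addition. On every sample path,

$$
\sum_{t\in\text{window}}\langle H_t,\hat g_t\rangle\le17k\ell+\frac{2L}\Gamma+\frac{80}\mu\sum_{t\in\text{window}}Q_t ,
$$

and $2L/\Gamma=2k$. The matrix $H_t\succeq0$ is determined by the past, so Lemma 3.2 gives $\mathbb E\langle H_t,\hat g_t\rangle\ge\mathbb E\,x_t^\top H_tx_t$. Summing over windows and using Step 1,

$$
\mathbb E\sum_tx_t^\top H_tx_t\le\frac{76k\ell T}L+\frac{80}\mu\,\mathbb E\sum_tQ_t .
$$

Insert this into (7). The lemma follows from $1/\Gamma=k/L$ and $\mu k/(\tau L)=4k/L+14\gamma V/\tau$. ∎

### Proof of Theorem 4.3

Combine Lemma 3.2(3) with Lemma 4.2. The $Q_t$ are bounded and $8\cdot6400\,V/\tau\le1/2$, so we may rearrange to get

$$
\mathbb E\sum_tQ_t\lesssim\ell T\Big(\frac{\kappa^2}\tau+\frac{kV}L\Big).\tag{8}
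$$

Lemma B.1 with $F=f$ gives

$$
\Phi(Z_t+\hat g_t,P_t^*)\le\Phi(Z_t,P_t^*)+\langle P_t-P_t^*,\hat g_t\rangle+80Q_t .
$$

Lemma 4.1 accounts for forgetting and for the move to $P_{t+1}^*$, where we set $P^*_{T+1}=P^*_T$. The shift does not increase $\Phi$, because the derivative along it is $k-\operatorname{Tr}\phi\le0$.

The potential starts at $2k\tau$ and ends at no less than $-k\Lambda$. By Cauchy–Schwarz, a $\delta$-path has total length at most $\sqrt k\,\delta T$. Therefore

$$
\sum_t\langle P_t^*-P_t,\hat g_t\rangle\le2k\tau+k\Lambda+80\sum_tQ_t+T\Big(2\delta^2L^2+\sqrt2\,k\Lambda\delta+\frac{4k^2\tau^2}{L^2}\Big).
$$

By Lemma 3.2(2) and the rounding property, $\mathbb ER(T)$ exceeds the expectation of the left side by at most $CT\kappa^2/\tau$. With (8) and $\Lambda\le\tau\ell$,

$$
\frac{\mathbb ER(T)}{\ell T}\lesssim k\tau\vartheta+\frac{\kappa^2}\tau+\frac{kV}L+\delta^2L^2+\frac{k^2\tau^2}{L^2}.\tag{9}
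$$

If $k\tau\vartheta>1$, then $\mathcal E\gtrsim1$ and the trivial bound $R(T)\le T$ suffices. Otherwise $1\le\sqrt{k\tau/\vartheta}\le T$, and the choice of $L$ gives

$$
\frac{k^2\tau^2}{L^2}\le k\tau\vartheta,\qquad\delta^2L^2\lesssim k\tau\vartheta+(kV\delta)^{2/3},\qquad\frac{kV}L\le\frac{kV}T+(kV\delta)^{2/3}.
$$

Finally, $k\tau\vartheta+\kappa^2/\tau\lesssim\kappa\sqrt{k\vartheta}+kV/T+kV\delta$, and $kV\delta\le1$. So the right side of (9) is $O(\mathcal E)$. ∎

## C. Proofs for Section 5

We condition on the learner's internal randomness. We may assume that it reads exactly $r$ distinct entries in each round, since it can ignore extra ones.

Let $\varpi(s)=\cos^2(\pi s/2)$ on $[-1,1]$, and zero elsewhere. This is a $C^1$ probability density with mean zero and Fisher information $\pi^2$. The next lemma adapts the proof of the van Trees inequality (Gill & Levit, 1995) to projections.

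**Lemma C.1.** Let $B=B^0+a\Xi\in\mathbb R^{d\times k}$, where $B^0$ is fixed and $\Xi$ has i.i.d. entries with density $\varpi$. Suppose an observation has a density $p_B$ that is $C^1$ in $B$. Suppose also that, given $B$, the score $\nabla_B\log p_B$ has mean zero and mean squared Frobenius norm at most $\mathcal I$. Then every $P\in\mathcal P_k$ computed from the observation satisfies

$$
\mathbb E\|(I-P)B\|_F^2\ge\frac{k^2d^2}{4(\pi^2kd/a^2+\mathcal I)} .
$$

*Proof.* Let $\mathcal S$ be the gradient in $B$ of the logarithm of the joint density. The prior and likelihood scores are uncorrelated, so $\mathbb E\|\mathcal S\|_F^2\le\pi^2kd/a^2+\mathcal I$. For a fixed observation, the field $B\mapsto(I-P)B$ has divergence $k(d-k)$. The prior vanishes on the boundary of its support, so integration by parts gives $\mathbb E\langle(I-P)B,\mathcal S\rangle=-k(d-k)$. Apply Cauchy–Schwarz and $d-k\ge d/2$. ∎

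In both constructions below, $P^*$ is a rank-$k$ projection whose range contains the columns of $B$. For every $P\in\mathcal P_k$ we then have

$$
\langle P^*-P,BB^\top\rangle=\|(I-P)B\|_F^2,\qquad\langle P^*-P,I\rangle=0 .
$$

### Proof of Lemma 5.1(i)

Let $\beta=\min\{1,(k/r)\sqrt{d/L}\}$, $B^0=0$ and $a=\sqrt{\beta/k}$. The rows $b_i$ of $B$ satisfy $\|b_i\|^2\le\beta$. In each round draw $z=Bg+\zeta$, with $g$ and $\zeta$ independent standard Gaussian vectors. Set

$$
x_i=\sin(\alpha z_i)/\sqrt d,\qquad\alpha=1/24 .
$$

Then $\|x\|\le1$. We reveal $z_i$ whenever $x_i$ is requested, which can only help the learner.

*Information.* Consider one round, and let $\Omega$ be the set of entries read. The answers determine $\Omega$. By the chain rule, their likelihood is the $\mathcal N(0,\Sigma)$ density at $z_\Omega$, where $\Sigma=I+B_\Omega B_\Omega^\top$. The nonzero rows of the score form the matrix

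$$
\Sigma^{-1}z_\Omega\bar g^\top-\Sigma^{-1}B_\Omega,\qquad\bar g=B_\Omega^\top\Sigma^{-1}z_\Omega .
$$

Given $B$, the standardized innovations $\varepsilon_1,\dots,\varepsilon_r$ of the successive answers are i.i.d. standard normal, even under adaptive selection. Since $\|\Sigma^{-1}z_\Omega\|^2\le z_\Omega^\top\Sigma^{-1}z_\Omega=\sum_j\varepsilon_j^2$, we have $\mathbb E\|\Sigma^{-1}z_\Omega\|^4\le3r^2$.

The vector $\bar g$ is the posterior mean of $g$. If the $j$th entry read is $i$, the posterior mean changes by $\varepsilon_jKb_i/\sqrt{1+b_i^\top Kb_i}$, where $K\preceq I$ is the current posterior covariance. The coefficient of $\varepsilon_j$ is predictable and has squared norm at most $\beta$. Hence the successive means satisfy

$$
\mathbb E\|\bar g_j\|^2\le j\beta,\qquad\mathbb E\|\bar g_j\|^4\le\mathbb E\|\bar g_{j-1}\|^4+6(j-1)\beta^2+3\beta^2,
$$

so $\mathbb E\|\bar g\|^4\le3r^2\beta^2$. By Cauchy–Schwarz, the score of one round has mean squared norm at most $6r^2\beta+2r\beta\le8r^2\beta$.

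Scores of different rounds are martingale differences, so $\mathcal I\le8Lr^2\beta\le8k^2d/\beta$. Lemma C.1 gives

$$
\mathbb E\|(I-\widehat P_t)B\|_F^2\ge\beta d/72\qquad(t\le L).\tag{10}
$$

*Second moments.* Put $M=\alpha^2BB^\top$ and $E=\operatorname{diag}(e^{-(\alpha^2+M_{ii})/2})$. Let $\sinh^\circ$ denote the entrywise hyperbolic sine. The Gaussian characteristic function gives

$$
d\,\mathbb E[xx^\top\mid B]=E\sinh^\circ(M)E+\tfrac12(1-e^{-\alpha^2})\operatorname{diag}\big(1+e^{-\alpha^2-2M_{ii}}\big).
$$

We compare this with $M$ plus a multiple of $I$, using $M_{ii}\le\alpha^2\beta$.

- The last term is within $\alpha^4\beta d$, in trace norm, of its value at $M=0$.
- By the Schur product theorem, $\sinh^\circ(M)-M\succeq0$. Its trace is at most $\sum_iM_{ii}^2\le\alpha^4\beta d$, and conjugation by $E$ does not increase it.
- $\|EME-M\|_*\le2\|I-E\|_2\operatorname{Tr}M\le2\alpha^4\beta d$.

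The total error is at most $4\alpha^4\beta d$. Since $\|P^*-\widehat P_t\|_2\le1$, and $x_t$ is independent of $\widehat P_t$ given $B$, (10) yields

$$
\mathbb E\,x_t^\top(P^*-\widehat P_t)x_t\ge\frac{\alpha^2\beta}{72}-4\alpha^4\beta=\frac{\alpha^2\beta}{144}.
$$

*The full-information term.* Use the same construction on the first $2k$ coordinates, set the others to zero, and reveal the whole vector. The corresponding block of $\widehat P_t$ lies between $0$ and $I$ and has trace at most $k$. Rounding turns it into a rank-$k$ projection on $\mathbb R^{2k}$ with no smaller expected gain. So the bound applies with $d=r=2k$, that is, with $\beta=\min\{1,\sqrt{k/(2L)}\}$.

The larger of the two values of $\beta$ is $\gtrsim\min\{1,\kappa\sqrt{k/L}\}$. Any two elements of $\mathcal P_k$ are within distance $\sqrt{2k}$, which completes case (i). ∎

### Proof of Lemma 5.1(ii)

Let $U\in\mathbb R^{d\times k}$ have orthonormal columns and entries bounded by $\sqrt{2/d}$; columns of the discrete cosine basis will do. Take $B^0=\sqrt{d/(2k)}\,U$ and $a=\eta/\sqrt k$.

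In each round draw $J$ uniformly from $\{1,\dots,k\}$, and draw $\zeta$ with i.i.d. entries of density $\varpi$. Set

$$
x=\frac{\sqrt k\,Be_J+\zeta}{3\sqrt d}.
$$

Then $\|x\|\le1$, and $\mathbb E[xx^\top\mid B]$ equals $BB^\top/(9d)$ plus a multiple of $I$.

Reveal $J$ to the learner. Each entry read then contributes a martingale difference to the score, with mean squared norm $\pi^2k$. So $\mathcal I\le\pi^2krL\le\pi^2k^2d/\eta^2$, and Lemma C.1 gives

$$
\mathbb E\,x_t^\top(P^*-\widehat P_t)x_t\ge\frac{\eta^2}{72\pi^2}\qquad(t\le L).
$$

Since $(I-P^*)B=0$,

$$
\|P^*-UU^\top\|_F^2=2\|(I-P^*)U\|_F^2=\frac{4k}d\|(I-P^*)(B-B^0)\|_F^2\le4k\eta^2 .
$$

The triangle inequality gives the distance bound. ∎

### Proof of Theorem 5.2

Fix one case of Lemma 5.1 and an integer $L\le T$. Cut time into $\lfloor T/L\rfloor$ segments of length $L$. Fill the odd-numbered segments with independent instances from the lemma, and set $x_t=0$ in all other rounds. The odd-numbered segments contain at least $T/4$ rounds.

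During an instance, the competitor is its $P^*$. Between consecutive instances, it rotates through their principal angles in $L$ equal steps. Projections with principal angles $\varphi_j\in[0,\pi/2]$ are at squared distance $2\sum_j\sin^2\varphi_j$, and $\varphi_j\le\frac\pi2\sin\varphi_j$. So each step has length at most $2\pi\eta\sqrt k/L$. The competitor is therefore a $\delta$-path if $L\delta\ge2\pi\eta$. It is also a $\delta$-path if $L=T$, since it then never moves.

Earlier segments are independent of the current instance, so they can be counted as internal randomness of the learner. By Lemma 5.1 the expected regret is $\gtrsim T\epsilon$, and some realization of the stream and competitor attains this.

In case (i), take $L=\min\{T,\lceil2\pi/\delta\rceil\}$. This gives

$$
\epsilon\gtrsim\min\big\{1,\ \kappa\sqrt{k(\delta+1/T)}\big\}.
$$

In case (ii), take $L=\min\{T,\lceil(4\pi^2kd/(r\delta^2))^{1/3}\rceil\}$. If $L<T$, then $L\delta\ge2\pi\sqrt{kd/(rL)}\ge2\pi\eta$, as required. This gives

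$$
\epsilon\gtrsim\min\Big\{1,\ \frac{kd}{rT}+\Big(\frac{kd\delta}r\Big)^{2/3}\Big\}.
$$

In both cases $L=T$ when $\delta=0$. The larger of the two bounds is $\gtrsim\mathcal E$. ∎
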